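\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\BB}{\mathscr{B}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\bt}{\bar\tau}

\begin{document}
\title{Untrimmed L-Estimation in Tobit Models with Endogeneity:\\
Sharp Tail and Mixing Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the two-stage L-estimator in the semiparametric Tobit model with an
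endogenous regressor is asymptotically normal without trimming, for strongly mixing
data. The weight may be any finite signed measure on $(0,1)$ that integrates an
explicit function of the quantile level. Under fast mixing, the exponent in this
tail condition is best possible. For a Gaussian design it gives the threshold for
$\sqrt n$-estimability, and beyond the threshold the L-estimator attains the optimal
rate exponent. Under a stronger tail condition, which every trimmed weight meets,
asymptotic normality holds under the Doukhan--Massart--Rio condition, and we show
that this mixing condition cannot be weakened. The results contain the main theorem
of Shukla, Dhar and Shalabh.
\end{abstract}

\section{Introduction and Literature Review}
We study the estimation of weighted averages of regression quantiles when the
response is censored, one regressor is endogenous, and the observations are serially
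dependent. Censored regression quantiles are due to Powell \cite{P84,P86}, and the
control function treatment of endogeneity in the Tobit model to Smith and Blundell
\cite{SB}. Censored quantile methods with endogenous regressors have been developed
for cross-sectional data, at fixed quantile levels or on compact intervals of levels
(see, e.g., \cite{BP}, \cite{CFK}, \cite{Chen} and, recently, \cite{Wang}).
M-estimators are treated in \cite{SDS26}. For time series, \cite{dJH} and \cite{BD}
study the censored median, and \cite{VWD} study a different censored quantile process
under high-level conditions on empirical processes.

The closest work is that of Shukla, Dhar and Shalabh \cite{SDS}. They integrate
Powell's estimator, computed with a first-stage residual as an extra regressor,
against a weight function. Their main result (Theorem 3.4) is the asymptotic
normality of this L-estimator. It requires a weight that vanishes near $0$ and $1$,
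a design matrix that is positive definite uniformly in the level, and strong mixing
coefficients with
\begin{equation}\label{eq:old}
\sum_k k^{l}\alpha(k)^{1-2/r}<\infty\quad\text{for some } l>1-2/r,
\end{equation}
where $r>2$ is a moment order. We remove the first two requirements and replace the
third by an optimal one.

In symbols, one observes $(y_i,\tilde x_i,w_i,z_{1,i})$, $i=1,\dots,n$. Here
$\tilde x_i\in\mathbb R^p$ is exogenous with first coordinate $1$, $w_i$ is
endogenous, and $z_{1,i}$ is an instrument. The leading model is
\begin{equation}\label{eq:tobit}
y_i=\max(0,y_i^*),\qquad y_i^*=\tilde x_i^\top\alpha_0+w_i\gamma_0+\epsilon_i .
\end{equation}

\subsection{Background on L-Functionals}
If $\beta_0(\tau)$ is the $\tau$-th regression quantile of $y^*$, the L-functional
with weight $\mu$ is $\LL_0=\int\beta_0(\tau)\,\mu(d\tau)$ (see \cite{KP}). Trimmed
and Winsorized means have compactly supported weights. The mean does not, and neither
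does the weight $6\tau(1-\tau)\,d\tau$, which is used in the numerical work of
\cite{SDS} but lies outside their theorem. For one uncensored sample, untrimmed
L-statistics are well understood (see, e.g., \cite{Stigler} and \cite{Kaji}). We know
of no corresponding result for Powell's estimator, even for independent data with
exogenous regressors.

\subsection{Our contribution}
\begin{enumerate}
\item We bound the error of the two-stage Powell estimator at every level $\tau$ and
every sample size, with explicit dependence on $\tau$ (Theorem \ref{th:rate}). From
this we obtain asymptotic normality of untrimmed L-estimators (Theorem \ref{th:clt}).
\item We show that the tail exponent obtained under fast mixing is sharp (Theorem
\ref{th:gauss}). Take a Gaussian design with noise-to-signal ratio $\nu$ and a weight
proportional to $\{\tau(1-\tau)\}^b$. The L-estimator is $\sqrt n$-normal if
$\nu<2b+1$. If $\nu>2b+1$, no estimator is $\sqrt n$-consistent for all error laws
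near the Gaussian, and the L-estimator has the optimal rate exponent $(b+1)/(1+\nu)$.
\item Theorem \ref{th:clt} also holds with \eqref{eq:old} replaced by the condition of
Doukhan, Massart and Rio \cite{DMR}, for a class of weights that includes all trimmed
ones. For any mixing rate and tail violating that condition, we construct a model in
which $\sqrt n$-consistency fails (Theorem \ref{th:mix}).
\end{enumerate}

\subsection{Challenges}
Powell's criterion is neither convex nor smooth. Moreover, only observations with a
positive conditional $\tau$-quantile are informative about $\beta_0(\tau)$, and their
proportion tends to zero with $\tau$. The Jacobian therefore degenerates, as in other
problems of identification at infinity (see \cite{AS} and \cite{KT}). A uniform
central limit theorem for the scores does not control this degeneracy. The bracketing
theorems for strongly mixing data also require a mixing rate tied to the size of the
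function class \cite{AP}, or a geometric rate \cite{DKMW}.

We instead work one level at a time and integrate by dominated convergence. The main
step is the bound \eqref{eq:bern} of the second moment of Powell's excess loss by its
mean, with a constant that does not involve the proportion of informative
observations. Bounds of this type, combined with peeling, are standard in learning
theory \cite{MN}; for the uncensored check loss see \cite{SC}. Under slow mixing we
adapt Huber's argument with dyadic shells \cite{Huber}, which needs only variances.

\subsection{Outline of the Paper}
Section \ref{sec:method} defines the estimator, and Section \ref{sec:main} states the
general results. Section \ref{sec:gauss} treats Gaussian designs, and Section
\ref{sec:concl} concludes. All proofs are in the Appendix.

\medskip\noindent\textbf{Notations:}
\begin{itemize}
\item $\En$ is the sample average and $\Gn=\sqrt n(\En-\E)$. The index $i$ is dropped
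for a generic observation.
\item $|\cdot|$ is the Euclidean or operator norm, $\|\cdot\|_q$ is the $L^q$ norm,
$B(a,r)$ is a closed ball, and $\succeq$ is the semidefinite order.
\item $t^+=\max(t,0)$, $\bt=\tau(1-\tau)$, and $\Phi$ is the standard normal
distribution function.
\item $c$ and $C$ are positive constants that never depend on $n$ or $\tau$.
\end{itemize}

\section{Methodology}\label{sec:method}
The estimator is that of \cite{SDS}, except that the weight is a general measure and
the parameter set may vary with the level.

\subsection{The IV Estimation Technique}
Let $z_i=(z_{1,i},\tilde x_i^\top)^\top$. The first-stage equation is
\begin{equation}\label{eq:first}
w_i=z_i^\top\delta_0+\vartheta_i,\qquad \E[z_i\vartheta_i]=0,\qquad\delta_{1,0}\ne0,
\end{equation}
where $\delta_{1,0}$ is the coefficient of $z_{1,i}$. Let $\hat\delta_n$ be the least
squares estimator. Put $d=p+2$ and
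\[
x_i=(\tilde x_i^\top,w_i,\vartheta_i)^\top,\qquad
\hat x_i=(\tilde x_i^\top,w_i,w_i-z_i^\top\hat\delta_n)^\top .
\]
Note that $|x_i|\ge1$. Solving \eqref{eq:first} for $z_{1,i}$ shows that
$z_i=\Pi x_i$ for a fixed $(p+1)\times d$ matrix $\Pi$ of full row rank.

\subsection{The Class of L-estimators}
Let $\T\subset(0,1)$ be an interval, possibly all of $(0,1)$. Let $F(\cdot|x)$ be the
conditional distribution function of $y^*$ given $x$. We suppose that, for each
$\tau\in\T$,
\begin{equation}\label{eq:model}
F(m_\tau|x)=\tau\ \text{ a.s.},\qquad\text{where } m_\tau=x^\top\beta_0(\tau).
\end{equation}
This includes \eqref{eq:tobit} with the linear control function of \cite{SDS}, where
only the intercept depends on $\tau$. The last coordinate $\beta_{0,d}(\tau)$ is the
coefficient of $\vartheta$. Neither \eqref{eq:first} nor \eqref{eq:model} conditions
on the past, so both errors may be autocorrelated.

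Let $\rho_\tau(u)=(\tau-\one(u\le0))u$ and let $\BB(\tau)\subset\mathbb R^d$ be
compact. We take any jointly measurable selection
\[
\hat\beta_n(\tau)\in\mathop{\arg\min}_{\beta\in\BB(\tau)}
\En\,\rho_\tau\big(y-(\hat x^\top\beta)^+\big).
\]
For a finite signed Borel measure $\mu$ on $\T$, define
\[
\LL_n=\int_\T\hat\beta_n(\tau)\,\mu(d\tau),\qquad
\LL_0=\int_\T\beta_0(\tau)\,\mu(d\tau).
\]

\section{Main Results}\label{sec:main}
We first bound the error at a single level, and then derive the limit law of $\LL_n$.

\subsection{Rate of Convergence of $\hat\beta_n(\tau)$}
For $k\ge1$, let $\alpha(k)=\sup|P(A\cap A')-P(A)P(A')|$. The supremum is over events
$A$ generated by $(y_i^*,x_i)_{i\le0}$ and $A'$ generated by $(y_i^*,x_i)_{i\ge k}$.
Set $\alpha(0)=1$. For a random vector $\xi$, put
\[
Q_\xi(u)=\inf\{t\ge0:P(|\xi|>t)\le u\},\qquad
V(\xi)=\sum_{k\ge0}\int_0^{\alpha(k)}Q_\xi^2(u)\,du .
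\]

\subsection*{Assumptions:}
\begin{assumption}\label{a1}
The sequence $(y_i^*,x_i)_{i\in\mathbb Z}$ is strictly stationary, $\alpha(k)\to0$,
$\E|x|^2<\infty$, and \eqref{eq:first} and \eqref{eq:model} hold. The function
$F(\cdot|x)$ has a continuous positive density $f(\cdot|x)$, bounded by a constant
$\bar f$.
\end{assumption}

\begin{assumption}\label{a2}
For each $\tau\in\T$, the matrix $\mathbb A(\tau)=\E[\one(m_\tau>0)xx^\top]$ is
positive definite.
\end{assumption}

\begin{assumption}\label{a3}
There are $\eta_0>0$ and a continuous $D:\T\to[1,\infty)$ such that
\[
B\big(\beta_0(\tau),\eta_0(1+|\beta_{0,d}(\tau)|)\big)\subset\BB(\tau)
\subset B(0,D(\tau)),\qquad\tau\in\T .
\]
\end{assumption}

To measure the information available at level $\tau$, let
\[
s_\tau=\frac{m_\tau^+}{D(\tau)|x|}\in[0,1],\qquad
f_\tau=\inf_{0<|t|\le3D(\tau)|x|}\frac{F(m_\tau+t|x)-\tau}{t}\in(0,\bar f],
\]
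and
\begin{equation}\label{eq:kappa}
\kappa(\tau)=\lambda_{\min}\Big(\E\frac{s_\tau^2xx^\top}{|x|}\Big),\quad
\Lambda(\tau)=\frac{D(\tau)}{\sqrt{\bt\,\kappa(\tau)}},\quad
\lambda(\tau)=\frac{\lambda_{\min}(\E[f_\tau s_\tau^2xx^\top])}{18}.
\end{equation}
Both $\kappa$ and $\lambda$ are positive by Assumption \ref{a2}. The $(1,1)$ entries
of the two matrices show that $\kappa\le1$ and $\lambda\le\bar f/18$. In particular,
$\Lambda\ge D\ge1$.

We need \emph{one} of the next two assumptions. Each defines a function $\Gamma\ge D$.

\begin{assumption}\label{a4}
For an even integer $q>d$, we have $\E|x|^{2q}<\infty$ and $\alpha(k)=O(k^{-2q})$.
There is $c_0>0$ such that, for each $\tau\in\T$, almost surely,
\begin{equation}\label{eq:tail}
|F(m_\tau+t|x)-\tau|\ge c_0\,\bt\,\min\{1,|t|/D(\tau)\},\qquad t\in\mathbb R .
\end{equation}
In this case $\Gamma=\Lambda^{1+(d+2)/q}$.
\end{assumption}

\begin{assumption}\label{a5}
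The variable $\Upsilon=|x|+|z\vartheta|$ satisfies the Doukhan--Massart--Rio condition
$V(\Upsilon)<\infty$. There is $K<\infty$ such that
\begin{equation}\label{eq:anti}
\E\big[|x|\,\one(|m_\tau|\le r|x|)\big]\le Kr,\qquad r>0,\ \tau\in\T .
\end{equation}
In this case $\Gamma=D+\lambda^{-1-d/2}$.
\end{assumption}

\begin{remark}\label{r:tail}
Assumption \ref{a2} is not uniform in $\tau$. The parameter set is allowed to grow
because $\beta_0$ is unbounded when $\T=(0,1)$. Condition \eqref{eq:tail} holds if
\[
f(F^{-1}(u|x)|x)\ge c\,\bt/D(\tau)\quad\text{whenever } |u-\tau|\le\bt/2,
\]
since its left side is then at least $\min\{\bt/2,\ c\bt|t|/D(\tau)\}$. For errors
independent of $x$, this covers the Gaussian and logistic laws with any $D\ge1$, and
the Cauchy law with $D\asymp1/\bt$. Assumption \ref{a4} does not include
\eqref{eq:anti}, so $m_\tau$ may have atoms at the censoring point.
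\end{remark}

Theorem \ref{th:rate} applies at all levels, however extreme relative to $n$.

\begin{theorem}\label{th:rate}
Suppose Assumptions \ref{a1}--\ref{a3} and either Assumption \ref{a4} or Assumption
\ref{a5} hold. There are events $E_n$ with $P(E_n)\to1$ such that, for all $n\ge1$,
$\tau\in\T$ and $t>0$,
\[
P\Big(E_n\cap\big\{\sqrt n\,|\hat\beta_n(\tau)-\beta_0(\tau)|>t\,\Gamma(\tau)\big\}\Big)
\le C/t^2 .
\]
\end{theorem}
\begin{proof}[\textbf{Proof}] This is proved in Appendix B.2.\end{proof}

\subsection{Asymptotic Normality of $\LL_n$}
Only one assumption is placed on the weight.

\begin{assumption}\label{a6}
We have $\int_\T\Gamma\,d|\mu|<\infty$, and $P(m_\tau=0)=0$ for every atom $\tau$ of
$\mu$.
\end{assumption}

Define $\J_1=\E[zz^\top]$ and
\begin{gather*}
\J(\tau)=\E[\one(m_\tau>0)f(m_\tau|x)xx^\top],\qquad
\psi(\tau)=\one(m_\tau>0)\{\tau-\one(y\le m_\tau)\}x,\\
\varphi(\tau)=\J(\tau)^{-1}\psi(\tau)+\beta_{0,d}(\tau)\,\Pi^\top\J_1^{-1}z\vartheta,
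\qquad \varphi_\mu=\int_\T\varphi(\tau)\,\mu(d\tau).
\end{gather*}
Write $\varphi_{\mu,i}$ for the value of $\varphi_\mu$ at observation $i$. The
following is our main theorem.

\begin{theorem}\label{th:clt}
Under the conditions of Theorem \ref{th:rate} and Assumption \ref{a6},
\begin{equation}\label{eq:bahadur}
\int_\T\Big|\sqrt n\{\hat\beta_n(\tau)-\beta_0(\tau)\}-\Gn\varphi(\tau)\Big|\,
|\mu|(d\tau)\xrightarrow{p}0 .
\end{equation}
The series $\Omega=\sum_{k\in\mathbb Z}\E[\varphi_{\mu,0}\varphi_{\mu,k}^\top]$
converges absolutely, and
\[
\sqrt n(\LL_n-\LL_0)\xrightarrow{d}N_d(0,\Omega).
\]
\end{theorem}
\begin{proof}[\textbf{Proof}] This is proved in Appendix B.3.\end{proof}

\begin{remark}\label{r:compare}
Theorem \ref{th:clt} contains Theorem 3.4 of \cite{SDS}. There $\T$ is compact, so
$\beta_0$ is continuous and $\lambda$ is bounded away from zero by Lemma
\ref{l:curv}. A fixed compact $\BB$ with $\beta_0(\T)$ in its interior therefore
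satisfies Assumption \ref{a3}, and $\Gamma$ is bounded. Their Assumption 3.7 implies
\eqref{eq:anti}. Finally, H\"older's inequality gives
\[
V(\Upsilon)\le\|\Upsilon\|_r^2\sum_{k\ge0}\alpha(k)^{1-2/r},
\]
which is finite under their moment assumptions and \eqref{eq:old}. If
$\alpha(k)\asymp k^{-a}$, then \eqref{eq:old} requires $a>(2r-2)/(r-2)$, whereas
$a>r/(r-2)$ suffices here. Under Assumption \ref{a5} we also need no fourth moments,
no bound on $\max_i|x_i|$, no derivatives of $f$, and no Lipschitz condition on
$\beta_0$.
\end{remark}

\begin{remark}
The function $\varphi$ agrees with the influence function in \cite{SDS}, except that
the first-stage term is printed there with a minus sign. The exact identity
\eqref{eq:identity} shows that the sign is plus. This affects $\Omega$ only when the
scores of the two stages are cross-correlated.
\end{remark}

Inference is possible without estimating densities in the tails, by the grouping
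method of Ibragimov and M\"uller \cite{IM}.

\begin{corollary}\label{cor}
Suppose the conditions of Theorem \ref{th:clt} hold and $a^\top\Omega a>0$. Fix
$k\ge2$ and compute $a^\top\LL_{\lfloor n/k\rfloor}$ on each of $k$ consecutive blocks
of length $\lfloor n/k\rfloor$. Let $\bar L$ and $S^2$ be the sample mean and unbiased
sample variance of these $k$ values. Then $\sqrt k(\bar L-a^\top\LL_0)/S$ converges in
law to Student's $t$ with $k-1$ degrees of freedom.
\end{corollary}
\begin{proof}[\textbf{Proof}] This is proved in Appendix B.3.\end{proof}

\subsection{Optimality of the Mixing Condition}
For partial sums, the condition $V(\xi)<\infty$ is known to be essentially optimal
(see \cite{DMR} and \cite{Bradley}). Theorem \ref{th:mix} shows the same for $\LL_n$,
even with trimming. In the example, the dependence enters through the first-stage error.

\begin{theorem}\label{th:mix}
Let $1=a_0\ge a_1\ge\cdots$ tend to $0$. Let $Q:(0,1)\to[1,\infty)$ be nonincreasing
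and square integrable, with $\sum_{k\ge0}\int_0^{a_k}Q^2(u)\,du=\infty$. There is a
model with $\T=[1/4,3/4]$ that satisfies Assumptions \ref{a1}--\ref{a3},
\eqref{eq:anti}, and
\[
\alpha(k)\le a_k\ \ (k\ge0),\qquad Q_\Upsilon\le6Q,
\]
in which $\sqrt n(\LL_n-\LL_0)$ is not tight for any probability measure $\mu$ on $\T$.
\end{theorem}
\begin{proof}[\textbf{Proof}] This is proved in Appendix B.4.\end{proof}

\section{Gaussian Designs and Examples}\label{sec:gauss}
Let $\mathcal E$ be the set of continuously differentiable $T:\mathbb R\to\mathbb R$
with $1\le T'\le2$ and $t-1\le T(t)\le t$. We take errors of the form $T(\zeta)$ with
$\zeta$ Gaussian, so that the identity map gives Gaussian errors.

\begin{assumption}\label{a7}
Equation \eqref{eq:first} holds, and $y_i^*=x_i^\top\beta_*+T(\zeta_i)$, where
$T\in\mathcal E$ and $\zeta_i\sim N(0,\sigma^2)$, $\sigma>0$, is independent of $x_i$.
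The sequence $(x_i,\zeta_i)$ is strictly stationary, and its mixing coefficients decay
faster than every power.

The vector $x$ is an invertible linear transformation of $(1,G^\top,U^\top)^\top$.
Here $G$ is a standard Gaussian vector, and $U$, which may be absent, is bounded,
independent of $G$, and has nonsingular covariance. The part of $x^\top\beta_*$ that
is linear in $G$ has variance $\varsigma^2>0$.
\end{assumption}

Take $\T=(0,1)$. Then $\beta_0(\tau)$ is $\beta_*$ with $T(\sigma\Phi^{-1}(\tau))$
added to the intercept. Let $\BB(\tau)=B(0,D(\tau))$ with $D(\tau)=D_0\log(1/\bt)$,
where $D_0$ is large enough for Assumption \ref{a3} to hold for all $T\in\mathcal E$.
Let $\mu$ be the probability measure with density proportional to $\bt^{\,b}$,
$b\ge0$, and put
\[
\nu=\frac{\sigma^2}{\varsigma^2},\qquad\theta=\frac{b+1}{1+\nu}.
\]
Theorem \ref{th:gauss} locates the boundary of $\sqrt n$-estimability at $\theta=1/2$.

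\begin{theorem}\label{th:gauss}
Suppose Assumption \ref{a7} holds.
\begin{enumerate}
\item[(i)] If $\theta>1/2$, the conclusions of Theorem \ref{th:clt} hold.
\item[(ii)] If $\theta\le1/2$, then $\LL_n-\LL_0=O_p(n^{-\theta'})$ for every
$\theta'<\theta$.
\item[(iii)] Let the observations be independent, and fix $\beta_*$, $\sigma$,
$\delta_0$ and the law of $x$. For every sequence of estimators $\widetilde\LL_n$
there is $T\in\mathcal E$ such that $n^{\theta'}(\widetilde\LL_n-\LL_0)$ is not tight
for any $\theta'>\theta$.
\end{enumerate}
\end{theorem}
\begin{proof}[\textbf{Proof}] This is proved in Appendix B.5.\end{proof}

\begin{remark}
The exponent $1+(d+2)/q$ in Assumption \ref{a4} tends to $1$ as $q\to\infty$. It cannot
be replaced by any $\gamma\in(0,1)$, even for independent data. Indeed, choose $\nu$
with $\gamma/2<\theta<1/2$. Then $\int\Lambda^\gamma d\mu<\infty$ for every
$T\in\mathcal E$ by \eqref{eq:Gam}, while (iii) rules out $\sqrt n$-consistency for
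some $T$. The coordinate responsible for (iii) is the intercept.
\end{remark}

\begin{example}[\textbf{Trimmed and Winsorized means}]
These weights have compact support. Under Assumption \ref{a7}, Theorem \ref{th:clt}
applies to them for every $\nu$, by \eqref{eq:Gam}.
\end{example}

\begin{example}[\textbf{The weight $6\tau(1-\tau)$}]
Here $b=1$, and $\theta>1/2$ means $\nu<3$. In the Monte Carlo design of \cite{SDS},
with the instrument drawn independently from the uniform law, $\sigma^2=4/3$ and
$\varsigma^2=2^2+3.5^2$. Thus $\nu\approx0.08$, and the untrimmed estimator is
asymptotically normal.
\end{example}

\begin{example}[\textbf{The mean}]
Here $b=0$, and $\LL_0$ is the coefficient vector of $\E[y^*|x]$. The condition is
$\nu<1$. With Gaussian regressors and errors, it says that $x$ explains more than half
of the variance of $y^*$.
\end{example}

\section{Conclusions}\label{sec:concl}
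The two-stage L-estimator needs no trimming, provided its weight integrates the
level-wise error bound $\Gamma$. The tail exponent is sharp under fast mixing, and the
mixing condition is sharp for weights with light enough tails. These two optimal
conditions are attained in separate regimes, and we have not determined the optimal
tail exponent at a given polynomial mixing rate. We also leave open the boundary case
$\theta=1/2$ and over-identified first stages. The representation \eqref{eq:bahadur}
holds in $L^1(|\mu|)$, and we make no claim about convergence uniformly in $\tau$.

\section{Appendix}
\subsection*{Known Results}
Below, $\xi$ and $\xi'$ are functions of one observation of the stationary sequence.

\begin{itemize}
\item[(K1)] (\cite[Theorem 1.1]{Rio}.) For real $\xi$ and $\xi'$,
$|\mathrm{Cov}(\xi_0,\xi'_k)|\le4\int_0^{\alpha(k)}Q_\xi Q_{\xi'}\,du$. Hence
$\E|\Gn\xi|^2\le CV(\xi)$, also for vectors.

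\item[(K2)] (\cite[Theorem 1]{DMR}.) If $\xi$ is real and centred and $V(\xi)<\infty$,
then $n^{-1/2}\sum_{1\le i\le nt}\xi_i$, $0\le t\le1$, converges weakly to a Brownian
motion with variance $\sum_{k\in\mathbb Z}\E[\xi_0\xi_k]\ge0$.

\item[(K3)] (\cite[Theorem 2.2]{Rio}.) Let $\alpha^{-1}(u)=\#\{k\ge0:\alpha(k)>u\}$.
For real centred $\xi$ and even $q$,
\[
\E|\Gn\xi|^q\le C_q\Big\{V(\xi)^{q/2}
+n^{1-q/2}\int_0^1\alpha^{-1}(u)^{q-1}Q_\xi^q(u)\,du\Big\}.
\]

\item[(K4)] (\cite[Theorem 2.2.4]{VW}.) Let $W$ be a continuous process on $\mathbb R^d$
with $\|W(h)-W(h')\|_q\le L|h-h'|$, where $q>d$. Then
\[
\Big\|\sup_{h\in B(h_0,r)}|W(h)-W(h_0)|\Big\|_q\le C_{d,q}Lr .
\]
\end{itemize}

Under Assumption \ref{a4}, $\alpha^{-1}(u)\le Cu^{-1/(2q)}$. Put $q_*=2q/(q-1)$. Since
$V(\xi)=\int_0^1\alpha^{-1}Q_\xi^2\,du$, H\"older's inequality and (K3) give
\begin{equation}\label{eq:ros}
V(\xi)\le C\|\xi\|_{q_*}^2,\qquad
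\|\Gn\xi\|_q\le C\big(\|\xi\|_{q_*}+n^{1/q-1/2}\|\xi\|_{2q}\big).
\end{equation}
As $\Upsilon\le C|x|^2$ and $q_*\le q$, it follows that $V(\Upsilon)<\infty$ under
Assumption \ref{a4} as well.

\subsection*{B.1 The Criterion Function}
Fix $\tau\in\T$, and drop it from $m_\tau$, $D(\tau)$, $\psi(\tau)$ and similar
symbols. The map $t\mapsto\rho_\tau(y-t^+)$ is Lipschitz, with derivative
$\phi(t)=\one(t>0)\{\one(y^*\le t)-\tau\}$ almost everywhere. Define
\[
g_h=\rho_\tau\big(y-(m+x^\top h)^+\big)-\rho_\tau(y-m^+)
=\int_m^{m+x^\top h}\phi(t)\,dt,
\]
and put
\[
\bar g_h=\E[g_h|x],\qquad M(h)=\E g_h,\qquad M_n(h)=\En g_h,\qquad R_h=g_h+h^\top\psi .
\]
We have $\psi=-\phi(m)x$ and $\E[\psi|x]=0$. The function $\phi$ takes values in
$[-\tau,1-\tau]$ and can jump only at $0$ and $y^*$. Therefore
\begin{equation}\label{eq:lip}
|g_h-g_{h'}|\le|x|\,|h-h'|,\qquad
|R_h-R_{h'}|\le H_r|h-h'|\quad\text{for }h,h'\in B(0,r),
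\end{equation}
where $H_r=|x|\,\one\{\min(|m|,|y^*-m|)\le r|x|\}$. Under \eqref{eq:anti},
\begin{equation}\label{eq:H}
\E H_r\le K_1r,\qquad K_1=K+2\bar f\,\E|x|^2 .
\end{equation}

The first lemma removes the generated regressor by an exact change of parameters, as
in indirect least squares. Let $\pi_n=\Pi^\top(\hat\delta_n-\delta_0)$ and
\[
E_n=\big\{\En[zz^\top]\succeq\J_1/2,\ \ |\pi_n|\le\min(1,\eta_0)/4\big\}.
\]

\begin{lemma}\label{l:reduce}
Under Assumptions \ref{a1}--\ref{a3}, $P(E_n)\to1$. On $E_n$, the vector
$\hat h=\hat\beta_n-\hat\beta_{n,d}\pi_n-\beta_0$ minimizes $M_n$ over a set
$\mathcal H_n$ with $B(0,\eta_0/2)\subset\mathcal H_n\subset B(0,3D)$, and
\begin{equation}\label{eq:identity}
\hat\beta_n-\beta_0=\hat h+\frac{\beta_{0,d}+\hat h_d}{1-\pi_{n,d}}\,\pi_n .
\end{equation}
In particular, $M_n(\hat h)\le0$ on $E_n$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{l:reduce}}]
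The matrix $\J_1=\Pi\,\E[xx^\top]\Pi^\top$ is positive definite. Strong mixing implies
ergodicity, so $\En[zz^\top]\to\J_1$ and
$\hat\delta_n-\delta_0=(\En[zz^\top])^{-1}\En[z\vartheta]\to0$ almost surely. Hence
$P(E_n)\to1$.

Since $z_i=\Pi x_i$, we have $\hat x_i^\top\beta=x_i^\top S_n\beta$, where
$S_n\beta=\beta-\beta_d\pi_n$. Thus $\hat h$ minimizes $M_n$ over
$\mathcal H_n=S_n\BB(\tau)-\beta_0$. On $E_n$ we have $|S_n|\le5/4$, so
$\mathcal H_n\subset B(0,3D)$. Also
$S_n^{-1}\beta=\beta+\beta_d\pi_n/(1-\pi_{n,d})$, which gives \eqref{eq:identity}.
Finally, for $|h|\le\eta_0/2$,
\[
|S_n^{-1}(\beta_0+h)-\beta_0|\le|h|+\tfrac43|\pi_n|(|\beta_{0,d}|+|h|)
\le\eta_0(1+|\beta_{0,d}|),
\]
so $h\in\mathcal H_n$.
\end{proof}

\begin{lemma}\label{l:curv}
Suppose Assumptions \ref{a1}--\ref{a3} hold, and let $|h|\le3D$.
\begin{enumerate}
\item[(a)] We have $\bar g_h\ge f_\tau s_\tau^2(x^\top h)^2/18$ and
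$M(h)\ge\lambda|h|^2$. Also $\J(\tau)\succeq\lambda I$.
\item[(b)] Under \eqref{eq:tail}, $\lambda\ge c_0D/(54\Lambda^2)$ and
\begin{equation}\label{eq:bern}
\E\big[g_h^2/|x|\big]\le(3+6/c_0)\,D\,M(h).
\end{equation}
\item[(c)] The function $\beta_0$ is continuous. If $\T$ is compact, there is a bounded
function $\omega(x)\ge0$ such that $\E[\omega xx^\top]$ is positive definite and
$f_\tau s_\tau^2/18\ge\omega$ a.s.\ for each $\tau\in\T$.
\end{enumerate}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{l:curv}}]
(a) Let $\mathcal I$ be the interval between $m^+$ and $(m+x^\top h)^+$, and let
$\Delta\le3D|x|$ be its length. If $\Delta>0$, then $\mathcal I$ lies between $m$ and
$m+x^\top h$. Since $F(t|x)-\tau$ has the sign of $t-m$,
\begin{equation}\label{eq:gbar}
\bar g_h=\int_{\mathcal I}|F(t|x)-\tau|\,dt
\ge f_\tau\int_{\mathcal I}|t-m|\,dt\ge f_\tau\Delta^2/2 .
\end{equation}
When $m>0$, both $m$ and $|x^\top h|$ are at most $3D|x|$, so
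\[
\Delta\ge\min(m,|x^\top h|)\ge s_\tau|x^\top h|/3 .
\]
When $m\le0$, we have $s_\tau=0$. This proves the first two inequalities. The third
follows from $f(m|x)\ge f_\tau$ and $\one(m>0)\ge s_\tau^2$.

(b) Condition \eqref{eq:tail} gives $f_\tau\ge c_0\bt/(3D|x|)$. Hence
$\lambda\ge c_0\bt\kappa/(54D)=c_0D/(54\Lambda^2)$. Next,
\[
\E\big[\{\one(y^*\le t)-\tau\}^2\,\big|\,x\big]
=\bt+(1-2\tau)\{F(t|x)-\tau\}\le\bt+|F(t|x)-\tau| .
\]
By the Cauchy--Schwarz inequality on $\mathcal I$,
$\E[g_h^2|x]\le\bt\Delta^2+\Delta\bar g_h$. By \eqref{eq:gbar},
$\bt\Delta^2\le6D|x|\bar g_h/c_0$. Together with $\Delta\le3D|x|$, this gives
\eqref{eq:bern}.

(c) If $\tau_k\to\tau$ in $\T$, then
$x^\top\beta_0(\tau_k)=F^{-1}(\tau_k|x)\to x^\top\beta_0(\tau)$ for $x$ in a set of
probability one. That set contains a basis of $\mathbb R^d$, so
$\beta_0(\tau_k)\to\beta_0(\tau)$. For $\T=[\tau_0,\tau_1]$ and $\bar D=\max_\T D$,
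take
\[
\omega(x)=\frac1{18}\Big(\frac{m_{\tau_0}^+}{\bar D|x|}\Big)^2
\min_{|t|\le4\bar D|x|}f(t|x).
\]
The inequality holds because $m_\tau\ge m_{\tau_0}$. Positive definiteness follows from
Assumption \ref{a2}, because $\omega>0$ on $\{m_{\tau_0}>0\}$.
\end{proof}

\subsection*{B.2 Rate of Convergence of $\hat\beta_n(\tau)$}
\begin{proof}[\textbf{Proof of Theorem \ref{th:rate}}]
On $E_n$, identity \eqref{eq:identity} gives
$|\hat\beta_n-\beta_0|\le2|\hat h|+2D|\pi_n|$, and
$\sqrt n|\pi_n|\le C|\Gn[z\vartheta]|$. The last variable is bounded in $L^2$ by (K1),
and $D\le\Gamma$. It therefore suffices to prove
\begin{equation}\label{eq:hrate}
P\big(E_n\cap\{\sqrt n|\hat h|>t\Gamma\}\big)\le C/t^2 .
\end{equation}
The first three steps treat Assumption \ref{a4}, and the fourth treats Assumption
\ref{a5}.

\medskip\noindent\textbf{First step: extreme levels.}
If $n<(\Lambda/D)^2$, then $\sqrt n|\hat h|\le3\sqrt nD\le3\Gamma$ on $E_n$, and
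\eqref{eq:hrate} holds with $C=9$. In the next two steps we assume $n\ge(\Lambda/D)^2$.

\medskip\noindent\textbf{Second step: a local maximal inequality.}
For $s>0$, let
\[
\mathcal S(s)=\{h\in B(0,3D):M(h)\le Ds^2\}.
\]
We claim that
\begin{equation}\label{eq:max}
\Big\|\sup_{h\in\mathcal S(s)}|\Gn g_h|\Big\|_q\le CDs\,\Lambda^{(d+2)/q}.
\end{equation}
By Lemma \ref{l:curv}, every $h\in\mathcal S(s)$ satisfies
\begin{equation}\label{eq:slice}
|h|\le C_1\Lambda s,\qquad\big\|g_h|x|^{-1/2}\big\|_2\le CDs,
\end{equation}
where $C_1=(54/c_0)^{1/2}$. Since $|g_h|\le|x||h|$ and $|x|\ge1$,
\[
|g_h|\le\big(|g_h|\,|x|^{-1/2}\big)^{1-2/q}\,|x|\,|h|^{2/q}.
\]
Now $1/q_*=\frac12(1-2/q)+1/(2q)$, so H\"older's inequality yields
\[
\|g_h\|_{q_*}\le C(Ds)^{1-2/q}\|x\|_{2q}(\Lambda s)^{2/q}\le CDs\Lambda^{2/q}.
\]
Because $n\ge(\Lambda/D)^2$, we also have
\[
n^{1/q-1/2}\|g_h\|_{2q}\le C(\Lambda/D)^{2/q-1}\Lambda s\le CDs\Lambda^{2/q}.
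\]
Thus \eqref{eq:ros} gives $\|\Gn g_h\|_q\le CDs\Lambda^{2/q}$ for each
$h\in\mathcal S(s)$.

Take a maximal $s$-separated subset $h_1,\dots,h_N$ of $\mathcal S(s)$. The balls
$B(h_j,s)$ cover $\mathcal S(s)$, and $N\le(1+2C_1\Lambda)^d$ by \eqref{eq:slice}. By
\eqref{eq:lip} and \eqref{eq:ros}, $\|\Gn(g_h-g_{h'})\|_q\le C|h-h'|$. So (K4) gives
\[
\Big\|\sup_{h\in B(h_j,s)}|\Gn g_h|\Big\|_q\le CDs\Lambda^{2/q}+Cs .
\]
Taking the maximum over $j$ costs a factor $N^{1/q}$, which proves \eqref{eq:max}.

\medskip\noindent\textbf{Third step: peeling.}
Suppose $E_n$ occurs and $\hat h\notin\mathcal S(s)$. Then
$D4^{j-1}s^2<M(\hat h)\le D4^js^2$ for some $j\ge1$. Since $M_n(\hat h)\le0$,
\[
\sup_{h\in\mathcal S(2^js)}|\Gn g_h|\ge\sqrt n\,D4^{j-1}s^2 .
\]
By \eqref{eq:max} and Chebyshev's inequality,
\[
P\big(E_n\cap\{\hat h\notin\mathcal S(s)\}\big)
\le\sum_{j\ge1}\frac{C\Lambda^{2(d+2)/q}}{n4^js^2}
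\le\frac{C\Lambda^{2(d+2)/q}}{ns^2}.
\]
Choosing $s=t\Lambda^{(d+2)/q}/(C_1\sqrt n)$ and using \eqref{eq:slice} proves
\eqref{eq:hrate}.

\medskip\noindent\textbf{Fourth step: slow mixing.}
Under Assumption \ref{a5}, let $\eta=\lambda/(16K_1)<1$. Given $r>0$, choose an
$\eta r$-net $h_1,\dots,h_N$ in $B(0,r)$ with $N\le(3/\eta)^d\le C\lambda^{-d}$. Put
\[
U_r=r|\En\psi|+\max_{j\le N}|(\En-\E)R_{h_j}|+r|(\En-\E)H_r| .
\]
For $h\in B(0,r)$ and $h_j$ within distance $\eta r$ of $h$, \eqref{eq:lip} and
\eqref{eq:H} give
\[
|(\En-\E)(R_h-R_{h_j})|\le\eta r(\En+\E)H_r\le r|(\En-\E)H_r|+2\eta K_1r^2 .
\]
Hence $|M_n(h)-M(h)|\le U_r+\lambda r^2/8$ on $B(0,r)$.

The variables $|\psi|$, $|R_{h_j}|/r$ and $H_r$ are at most $|x|$, so
$\E U_r^2\le CNr^2/n$ by (K1). If $E_n$ occurs and $r/2<|\hat h|\le r$, then
$M(\hat h)\ge\lambda r^2/4$ and $M_n(\hat h)\le0$. This forces $U_r\ge\lambda r^2/8$.
Therefore
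\[
P\big(E_n\cap\{r/2<|\hat h|\le r\}\big)\le\frac{C\lambda^{-d-2}}{nr^2}
\le\frac{C\Gamma^2}{nr^2}.
\]
Summing over $r=2^jt\Gamma/\sqrt n$, $j\ge1$, proves \eqref{eq:hrate}.
\end{proof}

\subsection*{B.3 Asymptotic Normality of $\LL_n$}
\begin{lemma}\label{l:local}
Under the conditions of Theorem \ref{th:rate}, if $P(m_\tau=0)=0$, then
\[
\sqrt n\,\hat h-\J(\tau)^{-1}\Gn\psi\xrightarrow{p}0 .
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{l:local}}]
Write $\J=\J(\tau)$ and $Z_n(v)=\sqrt n\,\Gn R_{v/\sqrt n}$. Then
\[
nM_n(v/\sqrt n)=nM(v/\sqrt n)-v^\top\Gn\psi+Z_n(v).
\]
Fix $L>0$. When $m\ne0$, continuity of $f$ gives
$n\bar g_{v/\sqrt n}\to\frac12\one(m>0)f(m|x)(x^\top v)^2$ uniformly in $|v|\le L$.
Both sides are at most $\bar fL^2|x|^2$. Hence
$nM(v/\sqrt n)\to\frac12v^\top\J v$ uniformly on $B(0,L)$.

For fixed $v\in B(0,L)$, we have $|\sqrt nR_{v/\sqrt n}|\le LH_{L/\sqrt n}\le L|x|$,
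and $H_{L/\sqrt n}\to0$ almost surely. The quantile functions of these variables tend
to zero pointwise and are dominated by $LQ_x$. So $V(\sqrt nR_{v/\sqrt n})\to0$, and
$Z_n(v)\to0$ in $L^2$ by (K1).

To make this uniform, cover $B(0,L)$ by $O(\epsilon^{-d})$ balls of radius $\epsilon$.
Consider the largest oscillation of $Z_n$ over the intersection of one such ball with
$B(0,L)$. Under Assumption \ref{a4}, its $L^q$ norm is $O(\epsilon^{1-d/q})$ by
\eqref{eq:lip}, \eqref{eq:ros} and (K4). Under Assumption \ref{a5}, it is at most
$2\epsilon\sqrt n(\En+\E)H_{L/\sqrt n}$, whose mean is at most $4K_1L\epsilon$. Both
bounds are uniform in $n$. Thus, for every $L$,
\begin{equation}\label{eq:quad}
\sup_{|v|\le L}\big|nM_n(v/\sqrt n)-\tfrac12v^\top\J v+v^\top\Gn\psi\big|
\xrightarrow{p}0 .
\end{equation}

Both $\hat v=\sqrt n\hat h$ and $v_n=\J^{-1}\Gn\psi$ are $O_p(1)$, by \eqref{eq:hrate}
and (K1). With probability tending to one, $v_n/\sqrt n\in\mathcal H_n$, and so
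$M_n(\hat h)\le M_n(v_n/\sqrt n)$. By \eqref{eq:quad}, this inequality reads
$\frac12(\hat v-v_n)^\top\J(\hat v-v_n)\le o_p(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:clt}}]
\textbf{First step: the influence function.} We show that
\begin{equation}\label{eq:infl}
V\big(\J(\tau)^{-1}\psi(\tau)\big)\le C\Gamma(\tau)^2,\qquad V(\varphi_\mu)<\infty .
\end{equation}
Under Assumption \ref{a5}, Lemma \ref{l:curv}(a) gives
$|\J^{-1}\psi|\le|x|/\lambda\le C\Gamma|x|$. Since $|\beta_{0,d}|\le D\le\Gamma$, we
get $|\varphi_\mu|\le C\Upsilon$, and \eqref{eq:infl} follows.

Under Assumption \ref{a4}, letting $t\to0$ in \eqref{eq:tail} gives
$f(m|x)\ge c_0\bt/D$. Hence
\[
\J\succeq(c_0\bt/D)\,\mathbb A\succeq(c_0\bt\kappa/D)\,I .
\]
Since $\E[\psi\psi^\top]=\bt\mathbb A\preceq(D/c_0)\J$, we obtain
\[
\|\J^{-1}\psi\|_2^2\le(D/c_0)\operatorname{tr}\J^{-1}\le C\Lambda^2,\qquad
\|\J^{-1}\psi\|_4\le|\J^{-1}|\,\|x\|_4\le C\Lambda^2 .
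\]
Interpolation with weights $1-2/q$ and $2/q$ gives
$\|\J^{-1}\psi\|_{q_*}\le C\Lambda^{1+2/q}\le C\Gamma$. Thus
$\|\varphi(\tau)\|_{q_*}\le C\Gamma(\tau)$, and $\varphi_\mu\in L^{q_*}$ by
Minkowski's integral inequality. Now \eqref{eq:ros} gives \eqref{eq:infl}.

\medskip\noindent\textbf{Second step: integration over the levels.} Let
\[
e_n(\tau)=\E\Big[\one_{E_n}\big|\sqrt n\,\hat h(\tau)-\J(\tau)^{-1}\Gn\psi(\tau)\big|\Big].
\]
By \eqref{eq:hrate}, \eqref{eq:infl} and (K1), $e_n(\tau)\le C\Gamma(\tau)$. The same
bounds show that, for fixed $\tau$, the variables inside the expectation are uniformly
integrable. So Lemma \ref{l:local} gives $e_n(\tau)\to0$ whenever $P(m_\tau=0)=0$.

Any other $\tau$ is an atom of the law of $F(0|x)$. There are countably many such
$\tau$, and by Assumption \ref{a6} they form a $|\mu|$-null set. Dominated convergence
yields $\int e_n\,d|\mu|\to0$.

\medskip\noindent\textbf{Third step: the first stage.}
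On $E_n$, identity \eqref{eq:identity} gives
\[
\sqrt n\,\big|\hat\beta_n-\beta_0-\hat h-\beta_{0,d}\pi_n\big|
\le2|\pi_n|\sqrt n\,\big(|\hat h|+D|\pi_n|\big).
\]
The $|\mu|$-integral of the right side is $o_p(1)$, by \eqref{eq:hrate} and Assumption
\ref{a6}. Also $\sqrt n\pi_n=\Pi^\top\J_1^{-1}\Gn[z\vartheta]+o_p(1)$, and
$\beta_{0,d}$ is $|\mu|$-integrable. With the second step, this proves
\eqref{eq:bahadur}.

By Fubini's theorem, $\E\varphi_\mu=0$ and
\begin{equation}\label{eq:linear}
\sqrt n(\LL_n-\LL_0)=\Gn\varphi_\mu+o_p(1).
\end{equation}
The remaining claims follow from \eqref{eq:infl}, (K1), (K2) and the Cram\'er--Wold
device.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
By stationarity, \eqref{eq:linear} holds on each block. By (K2), the $k$ centred and
scaled block estimates converge jointly to independent $N(0,a^\top\Omega a)$ variables.
The continuous mapping theorem gives the result.
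\end{proof}

\subsection*{B.4 Optimality of the Mixing Condition}
\begin{proof}[\textbf{Proof of Theorem \ref{th:mix}}]
\textbf{First step: the model.} We use a variant of the infinite-source Poisson model
of long memory. Let $\ell(u)=\#\{k\ge0:a_k>u\}$. Then $1\le\ell(u)<\infty$ and
$\int_0^1\ell Q^2\,du=\infty$. Take a Poisson process of points
$(t,u)\in\mathbb Z\times(0,1)$ with intensity $du/(3\ell(u))$ at each $t$, and give the
points independent fair signs.

Say that $(t,u)$ \emph{covers} the integers $t,\dots,t+\ell(u)-1$. The marks $u$ of the
points covering a given integer form a Poisson process with intensity $du/3$. If
exactly one point covers $i$, let $\vartheta_i$ be $Q(u)$ times its sign. Otherwise let
$\vartheta_i=0$. Then $\vartheta$ is symmetric and nondegenerate, and
$P(|\vartheta|>Q(u))\le u/3$. So $Q_\vartheta\le Q$.

Independently of this process and of each other, let $z_{1,i}$ be i.i.d.\ uniform on
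$[-1,1]$ and let $\zeta_i$ be i.i.d.\ $N(0,1)$. Put
\[
\tilde x_i=1,\qquad w_i=z_{1,i}+\vartheta_i,\qquad y_i^*=z_{1,i}+\zeta_i,\qquad
\BB(\tau)=B(0,3).
\]
Then $d=3$, $\beta_0(\tau)=(\Phi^{-1}(\tau),1,-1)^\top$ and
$m_\tau=z_1+\Phi^{-1}(\tau)$. Since $|\Phi^{-1}(\tau)|<0.7$ on $\T$, Assumptions
\ref{a2} and \ref{a3} hold. We have $|x|\le2+2|\vartheta|$, so conditioning on
$\vartheta$ gives \eqref{eq:anti} with $K=\E(2+2|\vartheta|)^2$. Also
$\Upsilon\le2+4|\vartheta|$, whence $Q_\Upsilon\le6Q$.

\medskip\noindent\textbf{Second step: the mixing rate.}
A point covering both $0$ and $k\ge1$ has $u<a_k$. Such a point therefore exists with
probability at most $a_k/3$. Delete all such points and recompute the sequence. In the
new sequence, the observations with $i\le0$ are independent of those with $i\ge k$,
because they use disjoint parts of the Poisson process. Each of the three probabilities
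in the definition of $\alpha(k)$ changes by at most $a_k/3$. Hence $\alpha(k)\le a_k$,
and Assumption \ref{a1} holds.

\medskip\noindent\textbf{Third step: $\sqrt n\,\En\vartheta$ is not tight.}
Given the unsigned points, $\sum_{i=1}^n\vartheta_i$ is a weighted sum of independent
signs. Let $v_n$ be its conditional variance. By the Paley--Zygmund inequality,
$|\sum_{i=1}^n\vartheta_i|\ge\sqrt{v_n}/2$ with probability at least $3/16$.

For a point, let $N$ be the number of integers covered by it alone. Fix an integer $L$,
and let $Y_t$ be the sum of $Q(u)^2N^2$ over the points $(t,u)$ with $\ell(u)\le L$.
Then $v_n\ge\sum_{t=1}^{n-L}Y_t$, and $(Y_t)$ is stationary and ergodic. By the Mecke
formula, $N$ has mean $e^{-1/3}\ell(u)$ for a point at $(t,u)$. Jensen's inequality
then gives
\[
\E Y_t\ge\frac{e^{-2/3}}3\int_{\{\ell\le L\}}\ell(u)Q(u)^2\,du .
\]
The right side tends to infinity with $L$. So $v_n/n\to\infty$ almost surely, which
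proves the claim.

\medskip\noindent\textbf{Fourth step: the second stage.}
Take $\omega$ from Lemma \ref{l:curv}(c), and let
$\lambda_*=\lambda_{\min}(\E[\omega xx^\top])$. The event
\[
A_n=E_n\cap\big\{\En|x|^2\le2\E|x|^2,\ \ \En[\omega xx^\top]\succeq\lambda_*I/2\big\}
\]
depends only on $(x_i)$, and $P(A_n)\to1$. Let $W_n(h)=\sqrt n\,\En(g_h-\bar g_h)$.
Given $(x_i)$, its summands are independent and centred. On $A_n$, \eqref{eq:lip}
therefore bounds the conditional $L^4$ norm of $W_n(h)-W_n(h')$ by $C|h-h'|$. Moreover,
\[
M_n(h)\ge\lambda_*|h|^2/2+W_n(h)/\sqrt n,\qquad|h|\le3D .
\]
As $4>d$, (K4) and Chebyshev's inequality give
$P(A_n\cap\{r/2<|\hat h|\le r\})\le C/(nr^2)$, uniformly in $\tau$. Summing over dyadic
$r$ yields $\E[\one_{A_n}|\hat h|]\le C/\sqrt n$. Hence
$\bar h=\int\hat h\,d\mu=O_p(n^{-1/2})$.

By \eqref{eq:identity}, $\LL_n-\LL_0=\bar h-\{1+o_p(1)\}\pi_n$. If
$\sqrt n(\LL_n-\LL_0)$ were tight, then $\sqrt n\pi_n$ would be tight. The normal
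equation for the first-stage intercept is $\En\vartheta=(\En x)^\top\pi_n$, so this
would contradict the third step.
\end{proof}

\subsection*{B.5 The Threshold for Gaussian Designs}
\begin{proof}[\textbf{Proof of Theorem \ref{th:gauss}}]
\textbf{First step: the function $\Gamma$.} The error density is continuous, positive
and bounded, and
\[
f(F^{-1}(u|x)|x)\ge\frac{\Phi'(\Phi^{-1}(u))}{2\sigma}\ge c\,u(1-u).
\]
By Remark \ref{r:tail}, \eqref{eq:tail} holds. So Assumption \ref{a4} holds for every
even $q>d$.

After a rotation of $G$, we have $|x^\top\beta_*-\varsigma G_1|\le B$ for a constant
$B$. Put
\[
t=\big\{B+2+\sigma|\Phi^{-1}(\min(\tau,1/2))|\big\}/\varsigma .
\]
Consider the unit cube in which $G_1\in[t,t+1]$ and the other coordinates of $G$ lie in
$[0,1]$. On this cube, $m_\tau\ge1$, $|x|\le C(1+t)$, and the density of $G$ is at
least $ce^{-(t+1)^2/2}$.

If $G$ is replaced by a uniform vector on the cube, the second moment matrix of
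$(1,G^\top,U^\top)^\top$ has smallest eigenvalue at least $c(1+t)^{-2}$. Indeed, this
vector is the image of the one for $t=0$ under a shear whose inverse has norm at most
$1+t$. Restricting the expectation in \eqref{eq:kappa} to the cube gives
\[
\kappa(\tau)\ge c\,D(\tau)^{-2}(1+t)^{-5}e^{-(t+1)^2/2}.
\]
In particular, Assumption \ref{a2} holds. As $\tau\to0$, we have
$t^2/2\sim\nu\log(1/\tau)$, while $t$ is constant for $\tau\ge1/2$. Hence, for every
$\epsilon>0$ and all sufficiently large $q$,
\begin{equation}\label{eq:Gam}
\Lambda(\tau)\le\Gamma(\tau)\le C\tau^{-(1+\nu)/2-\epsilon}(1-\tau)^{-1/2-\epsilon}.
\end{equation}

\medskip\noindent\textbf{Second step: parts (i) and (ii).}
If $\theta>1/2$, then $(1+\nu)/2<b+1$. So $\Gamma$ is $\mu$-integrable for small
$\epsilon$, and Theorem \ref{th:clt} gives (i).

Now let $0<\theta'<\theta\le1/2$. Since $|\hat\beta_n-\beta_0|\le2D$, Theorem
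\ref{th:rate} gives
\[
\E\big[\one_{E_n}|\hat\beta_n(\tau)-\beta_0(\tau)|\big]
\le C\min(D,\Gamma/\sqrt n)\le CD\,\Gamma^{2\theta'}n^{-\theta'} .
\]
Because $(1+\nu)\theta'<b+1$, the function $D\Gamma^{2\theta'}$ is $\mu$-integrable for
small $\epsilon$. This proves (ii).

\medskip\noindent\textbf{Third step: part (iii).}
We combine Le Cam's two-point argument with a randomization over scales, as is usual
for lower bounds at a fixed law (see, e.g., \cite{Birge}). Let $\chi$ be continuously
differentiable, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[0,\infty)$, with
$-1\le\chi'\le0$. For $\mathbf s\in\{0,1\}^{\mathbb N}$, put
\[
T_{\mathbf s}(t)=t-\sum_{j\ge1}s_j2^{-j}\chi(t+j).
\]
Then $T_{\mathbf s}\in\mathcal E$. Let $\mathbf s$ and $\mathbf s'$ differ only in
coordinate $j$, and build both samples from the same $(x_i,\zeta_i)$.

If $\zeta_i\ge-j$, the two latent responses agree. If $\zeta_i<-j$ and
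$x_i^\top\beta_*\le j$, both are censored. So observation $i$ differs with probability
at most
\[
P_j=P(\zeta<-j)\,P(x^\top\beta_*>j)
=\exp\Big\{-\frac{(1+\nu+o(1))j^2}{2\sigma^2}\Big\}.
\]
With $n_j=\lfloor1/(2P_j)\rfloor$, the two samples of size $n_j$ coincide with
probability at least $1/2$. On the other hand, the intercepts of the two values of
$\LL_0$ differ by at least
\[
\Delta_j=2^{-j}\mu\big\{\tau:\sigma\Phi^{-1}(\tau)\le-j-2\big\}
=\exp\Big\{-\frac{(b+1+o(1))j^2}{2\sigma^2}\Big\}=n_j^{-\theta+o(1)} .
\]

Let $r_j(\mathbf s)$ be the probability under $T_{\mathbf s}$ that
$|\widetilde\LL_{n_j}-\LL_0|\ge\Delta_j/2$. When the samples coincide, this event occurs
under at least one of the two models. So $r_j(\mathbf s)+r_j(\mathbf s')\ge1/2$.

Draw $\mathbf s$ by fair coin tosses. Then $r_j$ has mean at least $1/4$ for every $j$.
By Fatou's lemma applied to $1-r_j$, some $\mathbf s$ has
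$\limsup_jr_j(\mathbf s)\ge1/4$. Since $n_j^{\theta'}\Delta_j\to\infty$ for every
$\theta'>\theta$, the map $T_{\mathbf s}$ proves (iii).
\end{proof}

\end{document}
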